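\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\pinv}{\bar p_{\mathrm{inv}}}
\newcommand{\popt}{\bar p_{\mathrm{opt}}}

\begin{document}

\title{Threshold Scheduling for Remote Inference: Elementary Optimality Proofs When Updating Beats Silence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a remote inference system, a scheduler chooses when to send a feature to a predictor, how long the feature is, and where in a buffer it is taken from. For one source and one channel, Shisher, Ji, Hou, and Sun gave two theorems stating that index threshold policies minimize the time-averaged inference error, one for time-invariant and one for time-variant feature length. We derive both from two elementary lemmas, without using the theory of semi-Markov decision processes. We assume that the error is bounded below, that it has a finite expectation over an update cycle, and that the optimum is strictly smaller than the long-run error of staying silent. The error may be non-monotonic and unbounded. The last assumption is absent from the original statements, but a two-valued error function shows that both are false if it is simply omitted. For bounded or non-decreasing errors, the only other possibility is that the optimum equals the error of silence. In that case we give necessary and sufficient conditions for the two theorems, assuming for the second that the prescribed waiting times are finite and have finite means.
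\end{abstract}

\section{Introduction}
Remote inference arises whenever a predictor and the sensor that feeds it are separated by a communication channel. The sensor sends \emph{features}, which are blocks of consecutive measurements, and the predictor estimates a time-varying target from the last feature it has received. The resulting error depends on the length of that feature and on its \emph{age of information (AoI)} \cite{kaul}. Long features are more informative but slower to deliver, and the error need not increase with the AoI \cite{mobihoc}.

Shisher, Ji, Hou, and Sun \cite{source} studied the joint choice of feature length, buffer position, and sending time. Their main results, Theorems 1 and 2 of \cite{source}, state that a feature should be sent as soon as an explicit index reaches the optimal average error. The proofs take an average-cost Bellman equation, and the optimality of its minimizers, from dynamic programming theory. This step is not automatic, because both the ages and the waiting times are unbounded. The present paper replaces it with a short direct argument and makes the following contributions:
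\begin{itemize}
\item We express everything through the partial sums of the error. The index rule then says only that one should stop at the first minimum of a sequence (Lemma \ref{lem:wait}). A telescoping sum gives both a lower bound for all causal policies and an upper bound for threshold policies (Lemma \ref{lem:bounds}).

\item We deduce the two theorems of \cite{source} for every error function that is bounded below and has finite expected error per cycle, provided that updating strictly beats silence (Theorems \ref{thm:inv} and \ref{thm:var}). The first follows from the intermediate value theorem. For the second, we construct the relative value function by maximizing twice over compact sets in a finite-dimensional space. Besides conditional expectations, the only other tools are the convergence theorems for integrals and the continuity of concave functions.

\item We show that both theorems can fail when updating merely ties with silence (Example \ref{ex:fail}). We also determine exactly when they survive such a tie, assuming for time-variant length that the prescribed waits are finite and have finite means (Sec. \ref{sec:tie}).
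\end{itemize}

\subsection{Related Works}
Optimal waiting rules for non-decreasing AoI penalties were obtained in \cite{wait,suncyr}. Subtracting a trial value of the average from the cost is Dinkelbach's method \cite{dinkelbach}, which was applied to AoI in \cite{suncyr}. The selection-from-buffer model and the index rule for non-monotonic penalties are due to Shisher and Sun \cite{mobihoc}; see also \cite{timely}. In \cite{source}, Theorem 1 is deduced from \cite[Theorem 4.2]{mobihoc}. Theorem 2 is deduced from the Bellman equation by reducing stopping times to constants, comparing successive waiting times, and applying a fractional programming lemma. The index, the policies, and the form of both theorems below come from these papers.

Later work extends the results to two-way Markovian delay \cite{ari1,ari2}, again starting from a Bellman equation. The closest argument to our proof of Theorem \ref{thm:inv} is that of \cite[Theorem 1]{ari2}. It uses two semi-Markov decision processes to show that the buffer position should minimize the centered error of a single cycle. We use the same one-cycle quantity but need neither process. In a multimodal model with truncated ages, \cite{zhang} treats separately the case in which the scheduler stops switching modalities, which is analogous to our degenerate case.

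Our general techniques are also known. Summing Bellman inequalities is the standard verification argument \cite{puterman}; see \cite{li} for a recent use in AoI. Obtaining an eigenvalue as the extreme level at which a subsolution exists is the Collatz--Wielandt idea of nonlinear Perron--Frobenius theory \cite{gg,ag}. Averaging subsolutions to find a point where all of them are tight comes from weak KAM theory \cite{fs,zav}, and taking a maximal subsolution is Perron's method. No theorem from these works is invoked in our proofs.

\section{System Model and Scheduling Policy}
We use the single source model of \cite{source}.

\subsection{System Model}
Time is slotted and the buffer holds $B$ measurements. A feature with position $b$ and length $l$ has \emph{type} $(b,l)$. The set of types is
\[
\mathcal A=\{(b,l)\in\mathbb Z^2: 1\le l\le B,\ 0\le b\le B-l\}.
\]
Feature $i$ has type $a_i=(b_i,l_i)$, is submitted in slot $S_i$, and is delivered in slot $D_i=S_i+T_i$, where $D_i\le S_{i+1}<\infty$. The AoI and the feature length at the receiver are
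\[
\Delta(t)=t-S_i+b_i,\qquad d(t)=l_i,\qquad\text{for } D_i\le t<D_{i+1}.
\]
Initially $S_0=0$ and $a_0=(0,1)$. Before $D_0$, the receiver holds a feature of fixed length and age $\Delta(0)+t$.

Let $\mathcal F_i$ be the $\sigma$-field of everything the scheduler has observed or chosen up to and including the submission of feature $i$. Transmission times are i.i.d. for each length: given $\mathcal F_i$, the time $T_i$ has the law of $T(l_i)$, where each $T(l)$ is a positive integer random variable with finite mean.

\subsection{Inference Error}
Let $p(\delta,d)$ be the inference error at age $\delta\in\{0,1,\ldots\}$ and length $d\in\{1,\ldots,B\}$, written $\mathrm{err}_{\mathrm{inference}}(\delta,d)$ in \cite{source}. Throughout the paper we assume that
\begin{equation}\label{eq:standing}
p\ge0\qquad\text{and}\qquad \E\Bigg[\sum_{k=0}^{n+T(d)+T'(l)}p(k,d)\Bigg]<\infty\quad\text{for all } n,d,l,
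\end{equation}
where $T'(l)$ is a copy of $T(l)$ independent of $T(d)$. Any error that is bounded below can be made non-negative by adding a constant. The second condition says that a cycle with a fixed wait has finite expected error, and it holds for every bounded $p$. The \emph{error of silence} is
\begin{equation}\label{eq:silence}
p_\infty=\min_{1\le d\le B}\ \liminf_{n\to\infty}\frac1n\sum_{k=0}^{n-1}p(k,d)\in[0,\infty].
\end{equation}

\subsection{Scheduling Policy}
A policy $\pi$ chooses $(S_i,b_i,l_i)$ for $i\ge1$ causally, possibly at random, and without seeing the signal values. With $p_t=p(\Delta(t),d(t))$, its time-averaged error is
\[
\bar p_\pi=\limsup_{N\to\infty}\frac1N\,\E\Bigg[\sum_{t=0}^{N-1}p_t\Bigg].
\]
Let $\popt$ be the infimum of $\bar p_\pi$ over all policies, and let $\pinv$ be the infimum over policies with $l_1=l_2=\cdots$. Under a zero-wait policy the expected error per feature is bounded, by \eqref{eq:standing}. Hence $0\le\popt\le\pinv<\infty$.

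\section{Preliminaries: The Threshold Rule and Two Error Bounds}

\subsection{The Threshold Rule}
The index function of \cite{source} and the waiting time that it prescribes at a threshold $\beta\in\mathbb R$ are
\begin{align*}
\gamma_l(\delta,d)&=\inf_{\tau\in\{1,2,\ldots\}}\frac1\tau\sum_{j=0}^{\tau-1}\E\big[p(\delta+j+T(l),d)\big],\\
Z_l^\beta(\delta,d)&=\inf\{z\in\{0,1,\ldots\}:\gamma_l(\delta+z,d)\ge\beta\},
\end{align*}
where $\inf\emptyset=\infty$. The least centered error from state $(\delta,d)$ until the delivery of a feature of length $l$ is
\begin{equation}\label{eq:c}
c_l^\beta(\delta,d)=\inf_{z\in\{0,1,\ldots\}}\E\Bigg[\sum_{k=0}^{z+T(l)-1}\big(p(\delta+k,d)-\beta\big)\Bigg].
\end{equation}

\begin{lemma}\label{lem:wait}
The waiting times have the following properties.
\begin{itemize}
\item[(a)] If $Z_l^\beta(\delta,d)$ is finite, then it attains the infimum in \eqref{eq:c}.
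\item[(b)] If $\beta<p_\infty$, then every $Z_l^\beta(\delta,d)$ is finite, and for all $(b,d)\in\mathcal A$ and all $l$,
\begin{equation}\label{eq:proper}
\E\big[Z_l^\beta(T(d)+b,d)\big]<\infty.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:wait}.
\end{proof}

\subsection{Bounds on the Time-averaged Error}
A \emph{menu} is a nonempty set $\mathcal M\subseteq\mathcal A$ of permitted types. We call $\beta$ \emph{proper} for $\mathcal M$ if \eqref{eq:proper} holds for all $(b,d)\in\mathcal M$ and all lengths $l$ occurring in $\mathcal M$. For $v\in\mathbb R^{\mathcal M}$, define
\begin{equation}\label{eq:F}
h_{\beta,v}(\delta,d)=\min_{(b,l)\in\mathcal M}\big\{c_l^\beta(\delta,d)+v(b,l)\big\},\qquad
(F_\beta v)(b,l)=\E\big[h_{\beta,v}(T(l)+b,l)\big],\quad (b,l)\in\mathcal M.
\end{equation}
Taking $z=0$ in \eqref{eq:c} and using \eqref{eq:standing} shows that these expectations exist in $[-\infty,\infty)$. They are finite when $\beta$ is proper, because $c_l^\beta\ge-|\beta|(Z_l^\beta+\E[T(l)])$ by Lemma \ref{lem:wait}(a).

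Inequalities between vectors are read coordinatewise. The vector $F_\beta v$ is non-decreasing in $v$ and non-increasing in $\beta$, and adding a constant to $v$ adds the same constant to $F_\beta v$. Each coordinate is built from affine functions of $(\beta,v)$ by infima and expectations, so it is concave. It is finite on the open set $(-\infty,p_\infty)\times\mathbb R^{\mathcal M}$ by Lemma \ref{lem:wait}(b), and is therefore continuous there.

The \emph{greedy policy} for $(\mathcal M,\beta,v)$ acts as follows. At a delivery with state $(\delta,d)$, it selects a type $(b,l)$ attaining the minimum in \eqref{eq:F}, waits $Z_l^\beta(\delta,d)$ slots, and sends that type. Ties are always broken by a fixed rule. If the initial type $a_0$ is not in $\mathcal M$, the first decision is instead to send a fixed type from $\mathcal M$ at $S_1=D_0$.

\begin{lemma}\label{lem:bounds}
Let $\mathcal M$ be a menu and let $v\in\mathbb R^{\mathcal M}$.
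\begin{itemize}
\item[(a)] If $\beta<p_\infty$ and $v\le F_\beta v$, then $\bar p_\pi\ge\beta$ for every policy with $a_1,a_2,\ldots\in\mathcal M$.
\item[(b)] If $\beta\ge0$ is proper for $\mathcal M$ and $v=F_\beta v$, then the greedy policy satisfies $\bar p_\pi\le\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
Each feature is charged for the slots in which it is in use, and the terms $v(a_i)$ telescope. See Appendix \ref{app:bounds}.
\end{proof}

\section{Optimal Co-design for a Single Source}

\subsection{Time-invariant Feature Length}
Let $\pi_{b,l}(\beta)$ be the greedy policy for the menu $\{(b,l)\}$ and threshold $\beta$. It always sends type $(b,l)$, at the times
\[
S_{i+1}=\min\{t\ge D_i:\gamma_l(t-S_i+b,l)\ge\beta\},\qquad i\ge1.
\]
We call $\beta$ a \emph{root} for $(b,l)$ if, under this policy and for $i\ge1$,
\begin{equation}\label{eq:root}
\E\Bigg[\sum_{t=D_i}^{D_{i+1}-1}p(\Delta(t),l)\Bigg]-\beta\,\E[D_{i+1}-D_i]=0
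\end{equation}
with both expectations finite.

\begin{theorem}[cf. {\cite[Theorem 1]{source}}]\label{thm:inv}
Assume \eqref{eq:standing}. Each type $(b,l)$ has at most one root $\beta_{b,l}$; put $\beta_{b,l}=\infty$ if it has none. Suppose that $\pinv<p_\infty$, or that some type has a root not exceeding $p_\infty$. Then:
\begin{itemize}
\item[(a)] The optimal value is $\pinv=\min_{(b,l)\in\mathcal A}\beta_{b,l}$.
\item[(b)] If $(b^*,l^*)$ attains this minimum, then $\pi_{b^*,l^*}(\pinv)$ is optimal among policies with time-invariant feature length. This policy uses the constant position $b^*$, the length $l^*$, and the sending times
\[
S_{i+1}=\min\{t\ge D_i:\gamma_{l^*}(t-S_i+b^*,l^*)\ge\pinv\},\qquad i\ge1.
\]
\end{itemize}
\end{theorem}

The proof, in Appendix \ref{app:inv}, has two steps: (i) no root is smaller than $\pinv$, by Lemma \ref{lem:bounds}(b), and (ii) some root is no larger, by Lemma \ref{lem:bounds}(a). The statement in \cite{source} takes for granted that every type has a root. For bounded or non-decreasing errors, that premise already implies our hypothesis (see Proposition \ref{prop:tie}).

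\subsection{Time-variant Feature Length}
We next allow the length to change from one feature to the next.

\begin{theorem}[cf. {\cite[Theorem 2]{source}}]\label{thm:var}
Assume \eqref{eq:standing} and $\popt<p_\infty$, and write $Z_l=Z_l^{\popt}$. Then:
\begin{itemize}
\item[(a)] There is a real-valued function $h$, with $\E[h(T(l)+b,l)]$ finite for every type, such that for all $(\delta,d)$,
\begin{equation}\label{eq:bellman}
h(\delta,d)=\min_{1\le l\le B}\Bigg\{\E\Bigg[\sum_{k=0}^{Z_l(\delta,d)+T(l)-1}\big(p(\delta+k,d)-\popt\big)\Bigg]+\min_{0\le b\le B-l}\E\big[h(T(l)+b,l)\big]\Bigg\}.
\end{equation}
\item[(b)] For any such $h$, the following policy is optimal among all causal policies. At time $D_i$, let $l_{i+1}$ attain the outer minimum in \eqref{eq:bellman} at $(\delta,d)=(T_i+b_i,l_i)$, let $b_{i+1}$ attain the inner minimum for $l=l_{i+1}$, and send at
\[
S_{i+1}=\min\{t\ge D_i:\gamma_{l_{i+1}}(t-S_i+b_i,l_i)\ge\popt\}.
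\]
\end{itemize}
\end{theorem}

The right side of \eqref{eq:bellman} depends on $h$ only through one number per type, so it suffices to solve the finite system $v=F_\beta v$. Appendix \ref{app:var} does this by making first $\beta$ and then $v$ as large as the constraint $v\le F_\beta v$ permits. The hypothesis $\popt<p_\infty$ can be checked by exhibiting any one policy with error below $p_\infty$. It holds automatically if $p(\delta,d)\to\infty$ as $\delta\to\infty$ for each $d$.

\subsection{The Degenerate Case}\label{sec:tie}
The theorems in \cite{source} contain no comparison with $p_\infty$. Some further hypothesis is needed, however, even for bounded errors and constant transmission times.

\begin{example}\label{ex:fail}
Let $B=1$ and $T(1)=1$. Let $p(\delta,1)=1$ for $\delta\le1$ and $p(\delta,1)=0$ for $\delta\ge2$. A constant wait $z$ gives average error $1/(z+1)$, so $\popt=\pinv=p_\infty=0$. The index is $0$ at every age $\delta\ge1$. A threshold $\beta>0$ is thus never reached, while a threshold $\beta\le0$ gives the zero-wait policy, whose average error is $1$. Hence \eqref{eq:root} has no root, and the prescribed policy is not optimal. Moreover, \eqref{eq:bellman} would require $h(1,1)=1+h(1,1)$.
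\end{example}

The convention $\beta_{b,l}=\infty$ is needed too. Take $B=2$, unit transmission times, and error $0$, $2$, and $1$ at ages $\delta\le1$, $\delta=2$, and $\delta\ge3$, respectively. Then $\pinv=0<p_\infty=1$. Yet type $(1,1)$ has no root: the left side of \eqref{eq:root} is $2-\beta$ for $\beta\le1$, and a larger threshold is never reached.

Let $K_N$ denote the number of features submitted before slot $N$.

\begin{proposition}\label{prop:tie}
Assume \eqref{eq:standing}.
\begin{itemize}
\item[(a)] If $p$ is bounded, or non-decreasing in the AoI, then $\popt\le\pinv\le p_\infty$. If in addition every type has a root, then the hypothesis of Theorem \ref{thm:inv} holds.
\item[(b)] Suppose that $\popt=p_\infty$, and that at $\beta=p_\infty$ every $Z_l^\beta(\delta,d)$ is finite and \eqref{eq:proper} holds for all types and lengths. Then the conclusions of Theorem \ref{thm:var} hold if and only if some optimal policy satisfies $\liminf_{N\to\infty}\E[K_N]/N>0$.
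\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:tie}, and neither theorem depends on it. Whenever $\pinv\le p_\infty$, conclusion (a) of Theorem \ref{thm:inv} itself supplies a root not exceeding $p_\infty$. For bounded or non-decreasing errors, the hypothesis of that theorem is therefore necessary as well as sufficient.

Under \eqref{eq:standing}, two situations remain unclassified. One is a tie $\popt=p_\infty$ in which some prescribed wait is infinite or has infinite mean. The other is an optimum strictly above $p_\infty$, which requires an error that is both unbounded and non-monotonic.

\section{Conclusion}
We gave elementary proofs of the two single source theorems of \cite{source} for errors that are bounded below and integrable over a cycle, when updating strictly beats silence. The threshold rule is a first-minimum rule for partial sums, its optimality follows by telescoping, and the relative value function comes from a finite-dimensional maximization. When updating only ties with silence, the theorems can fail, and Sec. \ref{sec:tie} gives criteria for their validity.

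\appendices

\section{Proof of Lemma \ref{lem:wait}}\label{app:wait}
Fix $\beta$ and define
\[
H(n,d)=\sum_{k=0}^{n-1}\big(p(k,d)-\beta\big),\qquad G(n)=\E\big[H(n+T(l),d)\big],
\]
where the dependence of $G$ on $l$ and $d$ is suppressed. Then
\begin{equation}\label{eq:G}
c_l^\beta(\delta,d)=\inf_{n\ge\delta}G(n)-H(\delta,d),\qquad
\gamma_l(n,d)-\beta=\inf_{m>n}\frac{G(m)-G(n)}{m-n}.
\end{equation}

\textbf{Part (a):} By \eqref{eq:G}, an age $n$ passes the test $\gamma_l(n,d)\ge\beta$ exactly when $G(n)\le G(m)$ for all $m>n$. Let $n$ be the first age $\ge\delta$ that passes. A minimizer of $G$ on $\{\delta,\ldots,n\}$ then minimizes $G$ over all ages $\ge\delta$. It therefore passes the test, so it equals $n$.

\textbf{Part (b):} Since $\beta<p_\infty$, there are constants $\epsilon,C>0$ such that
\begin{equation}\label{eq:growth}
H(n,d)\ge\epsilon n-C\qquad\text{for all } n,d.
\end{equation}
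Hence $G(n)\ge\epsilon n-C$, so $G$ has a minimizer among the ages $\ge\delta$. This minimizer passes the test, so $Z=Z_l^\beta(\delta,d)$ is finite. Part (a) gives $\epsilon Z-C\le G(\delta+Z)\le G(\delta)$. At $\delta=T(d)+b$, the right side has finite mean by \eqref{eq:standing}. \qed

\section{Proof of Lemma \ref{lem:bounds}}\label{app:bounds}
Let $W_i=D_{i+1}-S_i$. The centered error incurred while feature $i$ is in use is
\[
Y_i=\sum_{t=D_i}^{D_{i+1}-1}(p_t-\beta)=H(W_i+b_i,l_i)-H(T_i+b_i,l_i).
\]
The last term is integrable by \eqref{eq:standing}. Fix a horizon $N\ge1$ and write $K=K_N=\min\{i:S_i\ge N\}$. Then $1\le K\le N$, and the event $\{i<K\}=\{S_i<N\}$ belongs to $\mathcal F_i$.

\textbf{Part (a):} To control the cycles cut by the horizon, we cap the partial sums at a level $M>0$. Replace $H$ by $\min\{H,M\}$ in the definition of $G$ and in the first term of $Y_i$, and denote the results by $\hat G$ and $\hat Y_i$. Define $\hat c$ by using $\hat G$ in the first formula of \eqref{eq:G}, and define $\hat F$ by using $\hat c$ in \eqref{eq:F}.

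As $M\to\infty$, $\inf_{n\ge\delta}\hat G(n)$ increases to $\inf_{n\ge\delta}G(n)$. Indeed, $\hat G(n)\ge\min\{M,\epsilon n-C\}$ exceeds the latter infimum once $M$ and $n$ are large, and $\hat G(n)\uparrow G(n)$ for each of the finitely many other $n$. Since $\hat c\ge-C-H(\delta,d)$, monotone convergence gives $\hat Fv\uparrow F_\beta v$. Thus
\[
\eta_M:=\min_{a\in\mathcal M}(\hat Fv-v)(a)\ \longrightarrow\ \min_{a\in\mathcal M}(F_\beta v-v)(a)\ge0.
\]

Now fix $M$ and let $i\ge1$. Condition first on $\mathcal F_{i+1}$, which determines $T_i$, the wait $S_{i+1}-D_i$, and $a_{i+1}$, and then on $\mathcal F_i$. By the definitions of $\hat c$ and $\hat F$,
\begin{equation}\label{eq:step}
\E\big[\hat Y_i+v(a_{i+1})\,\big|\,\mathcal F_i\big]\ge(\hat Fv)(a_i)\ge v(a_i)+\eta_M.
\end{equation}
Multiply by the indicator of $\{i<K\}$, take expectations, and sum over $1\le i<N$. The terms in $v$ telescope, so
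\begin{equation}\label{eq:tele}
\E\Bigg[\sum_{i=1}^{K-1}\hat Y_i\Bigg]\ge\eta_M\,\E[K-1]-2\|v\|_\infty.
\end{equation}

We compare this sum with $\sum_{t<N}(p_t-\beta)$. Each feature $1\le i\le K-3$ has $D_{i+1}\le S_{K-1}<N$ and contributes $Y_i\ge\hat Y_i$. Each of the at most two other features with $1\le i<K$ contributes a possibly empty partial sum $H(n,l_i)-H(T_i+b_i,l_i)$, which is at least $\hat Y_i-M-C$ by \eqref{eq:growth}. Later features contribute nothing. The slots before $D_1$ contribute at least $-|\beta|\min\{D_1,N\}$, whose mean is $o(N)$ by bounded convergence. Therefore
\begin{equation}\label{eq:lower}
\E\Bigg[\sum_{t=0}^{N-1}p_t\Bigg]\ge\beta N+\eta_M\,\E[K-1]-o(N).
\end{equation}
Since $K\le N$, we obtain $\bar p_\pi\ge\beta+\min\{\eta_M,0\}$. Letting $M\to\infty$ proves (a).

\textbf{Part (b):} Under the greedy policy, the law of $W_i$ given $\mathcal F_i$ depends only on $a_i$. These finitely many laws have finite means because $\beta$ is proper. By Lemma \ref{lem:wait}(a), the conditioning used for \eqref{eq:step} now gives
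\[
\E\big[Y_i+v(a_{i+1})\,\big|\,\mathcal F_i\big]=(F_\beta v)(a_i)=v(a_i)\qquad\text{whenever } a_i\in\mathcal M.
\]
Since $Y_i\ge-\beta W_i$, these $Y_i$ are integrable. Together with \eqref{eq:standing}, this shows that the error before $D_1$ has finite mean. Telescoping as in \eqref{eq:tele} gives $\E[\sum_{i=1}^{K-1}Y_i]\le2\|v\|_\infty$. Using $p\ge0$, $\beta\ge0$, and $N\le D_K\le N+W_{K-1}$, we get
\[
\E\Bigg[\sum_{t=0}^{N-1}p_t\Bigg]\le\E\Bigg[\sum_{t=0}^{D_1-1}p_t+\sum_{i=1}^{K-1}Y_i+\beta D_K\Bigg]\le\beta N+\beta\,\E[W_{K-1}]+O(1).
\]
Finally, $W_{K-1}\le\sqrt N+\sum_{i=0}^{N-1}(W_i-\sqrt N)^+$. The right side has mean $o(N)$, because $\E[(W-\sqrt N)^+]\to0$ for each of the finitely many laws above. Hence $\bar p_\pi\le\beta$. \qed

\section{Proof of Theorem \ref{thm:inv}}\label{app:inv}
Define $f_{b,l}(\beta)=\E[c_l^\beta(T(l)+b,l)]$. If all types in a menu have length $l$, then $(F_\beta0)(b,l)=f_{b,l}(\beta)$.

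\textbf{Step 1 (No root is below $\pinv$):} By Lemma \ref{lem:wait}(a), $\beta$ is a root for $(b,l)$ exactly when it is proper for $\{(b,l)\}$ and $f_{b,l}(\beta)=0$. The sum in \eqref{eq:c} has at least one term, so $f_{b,l}(\beta+s)\le f_{b,l}(\beta)-s$ for $s>0$. A root is therefore unique, and it is non-negative by \eqref{eq:root}. If it exists, Lemma \ref{lem:bounds}(b) with $v=0$ gives
\begin{equation}\label{eq:sandwich}
\pinv\le\bar p_{\pi_{b,l}(\beta_{b,l})}\le\beta_{b,l}.
\end{equation}

\textbf{Step 2 (Some root is at most $\pinv$):} If $\pinv\ge p_\infty$, the hypothesis supplies such a root. Let $\pinv<p_\infty$, and suppose that $f_{b,l}(\pinv)>0$ for every type. By continuity, all $f_{b,l}$ are positive at some $\beta\in(\pinv,p_\infty)$. For each $l$, apply Lemma \ref{lem:bounds}(a) with $v=0$ to the menu of all types of length $l$. This yields $\pinv\ge\beta$, a contradiction. Hence some type has $f_{b,l}(\pinv)\le0\le f_{b,l}(0)$. Its function $f_{b,l}$ has a zero in $[0,\pinv]$, and this zero is a root by Lemma \ref{lem:wait}(b).

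The two steps prove (a), and \eqref{eq:sandwich} then proves (b). \qed

\section{Proof of Theorem \ref{thm:var}}\label{app:var}
Take $\mathcal M=\mathcal A$. Call $(\beta,v)$ \emph{feasible} if $0\le\beta\le\popt$ and $v\le F_\beta v$. The pair $(0,0)$ is feasible, and adding a constant to $v$ preserves feasibility. Choosing in \eqref{eq:F} a type that minimizes $v$ shows that every feasible pair satisfies
\[
\max v\le\min v+\max_{(b,d)\in\mathcal A,\ 1\le l\le B}\E\big[c_l^0(T(d)+b,d)\big].
\]
Since $F$ is continuous, the feasible pairs with any one prescribed coordinate of $v$ equal to zero form a compact set. In particular, there is a largest feasible $\beta$, which we fix from now on.

\textbf{Step 1 (No vector satisfies $v<F_\beta v$ in every coordinate):} Otherwise, by continuity, $v\le F_{\beta'}v$ for some $\beta'\in(\beta,p_\infty)$. Lemma \ref{lem:bounds}(a) gives $\beta'\le\popt$. Thus $(\beta',v)$ is feasible, contrary to the choice of $\beta$.

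\textbf{Step 2 (One coordinate is always tight):} There is a type $a^\circ$ with $v(a^\circ)=(F_\beta v)(a^\circ)$ for every feasible $v$. If not, choose for each type a feasible vector with strict inequality at that type. By concavity, the average of these vectors has strict inequality at every type, contrary to Step 1.

\textbf{Step 3 (A fixed point):} Among the feasible $v$ with $v(a^\circ)=0$, take one that maximizes $\sum_a v(a)$. Suppose that $v(a)<(F_\beta v)(a)$ for some $a$, necessarily different from $a^\circ$. Raising $v(a)$ to $(F_\beta v)(a)$ produces a vector $v'$ with $v'\le F_\beta v\le F_\beta v'$ and a larger sum, a contradiction. Hence $v=F_\beta v$.

Lemma \ref{lem:bounds}(b) now gives $\popt\le\beta$, so $\beta=\popt$. Put $h=h_{\beta,v}$. Then $v(b,l)=\E[h(T(l)+b,l)]$. Substituting this into the first formula of \eqref{eq:F} and using Lemma \ref{lem:wait} gives \eqref{eq:bellman}, which proves (a).

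For (b), let $h$ be any function as in (a), and define $v(b,l)=\E[h(T(l)+b,l)]$. Equation \eqref{eq:bellman} says that $h=h_{\beta,v}$, so $v=F_\beta v$. The policy in (b) is the greedy policy for $(\mathcal A,\popt,v)$, and it is optimal by Lemma \ref{lem:bounds}(b). \qed

\section{Proof of Proposition \ref{prop:tie}}\label{app:tie}
\textbf{Part (a):} There is nothing to prove if $p_\infty=\infty$. Otherwise, let $l$ attain the minimum in \eqref{eq:silence}. Under either hypothesis, $p(\cdot,l)$ is bounded by some constant $P$. Consider the policy that always waits $z\ge1$ slots and sends type $(0,l)$. Only features with $i\le N/z$ can be submitted before slot $N$, and feature $i\ge1$ incurs error at most $\sum_{k<z}p(k,l)+P(T_i+T_{i+1})$. Hence
\[
\pinv\le\frac1z\Bigg(\sum_{k=0}^{z-1}p(k,l)+2P\,\E[T(l)]\Bigg),
\]
and the lower limit as $z\to\infty$ gives $\pinv\le p_\infty$.

If $\beta>p_\infty$, then $H(\cdot,l)$ is unbounded below. For $d=l$, the function $G$ differs from $H(\cdot,l)$ by a bounded amount, so $c_l^\beta(\delta,l)=-\infty$ for every $\delta$. Thus $\beta$ is not a root for $(0,l)$, and any root of this type is at most $p_\infty$.

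\textbf{Part (b):} Suppose that the conclusions of Theorem \ref{thm:var} hold. By \eqref{eq:proper}, its optimal policy has $\E[S_{i+1}-S_i]\le\mu$ for some constant $\mu$ and all $i$. For $j=\lfloor N/(2\mu)\rfloor$, Markov's inequality gives $\Pr(K_N>j)=\Pr(S_j<N)\ge1/2$. Hence $\E[K_N]\ge N/(4\mu)$.

Conversely, let $\pi$ be optimal with $r=\liminf_N\E[K_N]/N>0$. For $\beta\le p_\infty$, Lemma \ref{lem:wait}(a) gives
\[
0\le c_l^\beta-c_l^{p_\infty}\le(p_\infty-\beta)\big(Z_l^{p_\infty}+\E[T(l)]\big).
\]
By \eqref{eq:proper}, $F_\beta v\to F_{p_\infty}v$ uniformly in $v$ as $\beta\uparrow p_\infty$. So $F$ is finite and continuous on $(-\infty,p_\infty]\times\mathbb R^{\mathcal A}$. The argument of Appendix \ref{app:var} then applies unchanged, except for Step 1 when the largest feasible $\beta$ equals $p_\infty$. In that case, suppose that $F_{p_\infty}v\ge v+\lambda$ for some $v$ and some $\lambda>0$. The same inequality holds for $F_{\beta'}$ with any $\beta'<p_\infty$, so \eqref{eq:lower} yields $\bar p_\pi\ge\beta'+\lambda r$. Letting $\beta'\uparrow p_\infty=\popt$ contradicts the optimality of $\pi$. This establishes Step 1 and completes the proof. \qed

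\end{document}
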